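# Augmenting node-connectivity by one within 8/3 of the setpair LP bound, for all n and k

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the mincost connectivity augmentation problem, a $k$-connected graph or digraph on $n$ nodes is to be made $(k+1)$-connected by adding edges of minimum total cost. Iterative rounding is obstructed on this problem, since the standard LP relaxation has extreme points whose entries are all $O(1/\sqrt{k})$. We give a combinatorial polynomial-time algorithm whose solution costs at most $8/3$ times the value of this LP, for all $n$ and $k$, on both graphs and digraphs. The previous general guarantees were $17/3$ and $13/4$, respectively. Our guarantee is 2, the factor of Jain's theorem, for graphs with $k<3n/4$ and for digraphs with $k<n/2$.

*Keywords:* approximation algorithms, LP relaxations, primal-dual method, connectivity augmentation, setpairs, independent transversals

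## 1. Introduction

Jain [12] showed that network design problems with edge-connectivity requirements can be solved within a factor of 2 of the natural LP (linear programming) relaxation. His iterative rounding method relies on every extreme point having an entry of value at least $1/2$. It is a long-standing question how much of this carries over to node connectivity.

We study the *mincost connectivity augmentation* problem. The input is a $k$-connected base graph or digraph $G_0=(V,E_0)$ on $n\ge k+2$ nodes, where $k\geq 0$, and a set $F$ of additional edges, called *links*, with non-negative costs. We seek a cheapest set of links whose addition makes $G_0$ $(k+1)$-connected. We assume that such a set exists.

Both of the standard LP-based methods break down on this problem. Ravi and Williamson [17] proposed a primal-dual 2-approximation algorithm, and later showed in an erratum that its cost can be $\Omega(k)$ times the optimum. Building on their construction, Aazami, Cheriyan and Laekhanukit [1] found extreme points of the augmentation LP with all entries $O(1/\sqrt{k})$. Neither example shows that the LP itself is weak.

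A guarantee of 2 is known for graphs with $k\le 2$ and for digraphs with $k=0$, see [9, 2]. Nutov [14] gave a guarantee that is logarithmic in $n/(n-k)$, and later [15] guarantees of 4 for graphs and 3 for digraphs when $n\ge 3k-5$. Recently, Belgi and Nutov [3] obtained the first constants that hold for all $n$ and $k$, namely $17/3$ for graphs and $13/4$ for digraphs. The more general mincost $k$-connected spanning subgraph problem has guarantees of 6 [5] and $4+\epsilon$ [16] on graphs with $n$ much larger than $k$. For all $n$ and $k$, it has guarantees of 23 on graphs and 12 on digraphs [4].

We use the formulation of Frank and Jordán [8]. A *setpair* $W=(W_t,W_h)$ is a pair of disjoint nonempty node sets, and $\delta(W)$ is the set of links from $W_t$ to $W_h$. Throughout, $d=n-k$. A setpair is *deficient* if $|W_t|+|W_h|=d$ and $G_0$ has no edge from $W_t$ to $W_h$. A set of links is feasible if and only if it meets $\delta(W)$ for every deficient $W$. Let $\tau$ be the optimal value of the following relaxation.

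$$
\begin{array}{lll}
(\texttt{Augmenting-LP}) & \min \sum_{e\in F} c_ex_e & \\
\text{subject to} & x(\delta(W))\ge 1 & \text{for all deficient } W\\
& x_e\ge 0 & \text{for all } e\in F
\end{array}
$$

These constraints are among those of the augmentation LP in [1], so our bounds hold for that LP too. We prove the following.

**Theorem 1.1.** *Let $m=\lfloor n/d\rfloor$ if $G_0$ is a graph, and $m=2\lfloor n/d\rfloor$ if $G_0$ is a digraph. Let $h=\lfloor (m-1)/3\rfloor$. There is a deterministic polynomial-time algorithm for mincost connectivity augmentation that finds a solution of cost at most*
$$\Big(2+\frac{2h}{3h+1}\Big)\,\tau .$$
*In particular, the cost is*

1. *at most $\frac83\tau$ for all $n$ and $k$, on graphs and on digraphs;*
2. *at most $2\tau$ on graphs with $k<3n/4$, and on digraphs with $k<n/2$.*

The examples of [1] have $n>2k$. Hence their integrality ratio is at most 2 for every cost function, in spite of their extreme points.

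The algorithm has three stages. First, a primal-dual procedure spends at most $2\tau$ to cover the small side of every deficient setpair, except for sides that contain a *root*. There is one root in each of several disjoint node sets of size at least $d$, and we may choose it freely within its set. Second, a local search places more than two thirds of the roots so that they are pairwise adjacent in $G_0$, and we pay separately for the others. Third, the setpairs that remain uncovered are repaired by exchanging links *within the original budget of $2\tau$*. The third stage is the main new step.

Several ingredients come from earlier work. The uncrossing property in Claim 2.1 is due to Jordán [13], see also [8, 14]. Dual growth with reverse deletion is the method of Edmonds [6] and Frank [7] for rooted problems. Nutov [14] runs it on small sets and associates disjoint large node sets with what remains uncovered, and this is also the starting point of [3]. Our repair step settles all setpairs that cross a chosen one, as do the pivots of [4], though by a different mechanism. The second stage is an independent transversal problem in the sense of Haxell [10], and our counting argument resembles that of Hurkens and Schrijver [11].

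## 2. The algorithm and its analysis

### 2.1. Fragments

We treat graphs and digraphs together, by means of a ground set $U$ with a symmetric *conflict* relation.

- If $G_0$ is a graph, then $U=V$, and two distinct nodes conflict if they are not adjacent in $G_0$.
- If $G_0$ is a digraph, then $U$ consists of two copies $V^+,V^-$ of $V$. The conflicting pairs are $u^+,v^-$ with $u\ne v$ and $uv\notin E_0$. A link $uv$ is regarded as an undirected edge joining $u^+$ and $v^-$.

We call the elements of $U$ nodes. Let $N(u)$ be the set of nodes that conflict with $u$. A *biclique* is a pair $(X,Y)$ of nonempty subsets of $U$ such that every node of $X$ conflicts with every node of $Y$. Since $G_0$ is $k$-connected,
$$|X|+|Y|\le d\quad\text{for every biclique }(X,Y).\tag{1}$$
In particular, $|N(u)|\le d-1$ for all $u$.

If equality holds in (1), then we call $X$ a *fragment* and write $X^*=Y$. By (1), $X^*=\bigcap_{u\in X}N(u)$. Thus $X^*$ is a fragment determined by $X$, we have $X^{**}=X$, and $X\subseteq Y$ implies $Y^*\subseteq X^*$. The pairs $X,X^*$ correspond to the deficient setpairs. So our task is to buy, for every fragment $X$, a link that joins $X$ and $X^*$.

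A fragment is *small* if it has at most $d/2$ nodes. At least one of $X,X^*$ is small. Two fragments $X,Y$ *cross* if $X\cap Y\ne\emptyset$ and $X^*\cap Y^*\neq\emptyset$. Note that this includes the case $X\subseteq Y$.

A link $e$ with ends $u,v$ gives two *arcs* $(u,v)$ and $(v,u)$, each of cost $c_e$. The arc $(u,v)$ has *tail* $u$, and it *covers* the fragment $X$ if $u\in X$ and $v\in X^*$.

**Claim 2.1.** *Let $X,Y$ be fragments with $X\cap Y\neq\emptyset$.*

*(a) If $|X\cup Y|<d$, then $X$ and $Y$ cross. In particular, they cross if $|X|+|Y|\le d$.*

*(b) If $X$ and $Y$ cross, then $X\cap Y$ and $X\cup Y$ are fragments, with $(X\cap Y)^*=X^*\cup Y^*$ and $(X\cup Y)^*=X^*\cap Y^*$. Moreover, an arc that covers $X\cap Y$ covers $X$ or $Y$.*

See Appendix A.1 for the proof.

For the analysis, fix an optimal solution $x$ of (`Augmenting-LP`). Let $p(u)$ be the sum of $c_ex_e$ over the links $e$ incident to $u$, and let $p(S)=\sum_{u\in S}p(u)$. Then $p(U)=2\tau$.

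### 2.2. Closed sets and the dual solution

Let $\mathcal S$ be a family of fragments such that any two intersecting members cross and have their intersection in $\mathcal S$. By Claim 2.1, two examples are the family of small fragments and, for any node $r$, the family
$$\mathcal S_r=\{X \text{ a fragment} : r\in X^*\}.$$
The definitions in this subsection are relative to $\mathcal S$.

For $u,v\in U$, consider the members $X\in\mathcal S$ with $u\in X$ and $v\notin X^*$. By Claim 2.1(b), they are closed under intersection. Let $M(u,v)$ be the smallest of them. If there is none, then put $M(u,v)=\{\infty\}$, where $\infty\notin U$. Thus $M(u,u)$ is the smallest member of $\mathcal S$ containing $u$, if one exists.

An arc $(u,v)$ *leaves* a set $X\subseteq U$ if $u\in X$ and $M(u,v)\not\subseteq X$. For a set $D$ of arcs, a nonempty set $X\subseteq U$ is *$D$-closed* if $M(u,u)\subseteq X$ for all $u\in X$, and no arc of $D$ leaves $X$. Unlike covering, these notions apply to sets that are not fragments. Unions and nonempty intersections of $D$-closed sets are clearly $D$-closed.

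**Claim 2.2.** *(a) An arc that covers a fragment leaves it.*

*(b) A member of $\mathcal S$ is $D$-closed if and only if no arc of $D$ covers it.*

*(c) An inclusion-minimal $D$-closed set with fewer than $d$ nodes is a fragment.*

See Appendix A.2 for the proof.

**Dual growth.** Start with $J=\emptyset$ and $y=0$. While there is a minimal $J$-closed set $C$ with $|C|<d$, raise $y_C$ until some arc $a$ that leaves $C$ satisfies
$$\sum\{y_{C'} : a\text{ leaves }C'\}=c_a,$$
and add $a$ to $J$. Some arc leaves $C$, by Claim 2.2 and the feasibility of the instance, and no such arc was already in $J$. We call the chosen sets $C$ the *dual sets*.

The minimal $J$-closed sets at termination are called *sinks*. They are pairwise disjoint, and each has at least $d$ nodes.

A set $D\subseteq J$ is *admissible* if each dual set is left by at most one arc of $D$. Give each arc the $x$-value of its link. Since dual sets are fragments, an admissible $D$ satisfies
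$$c(D)\ \le\ \sum_C y_C\ \le\ \sum_C y_C\sum_{a\text{ covers }C}x_a\ \le\ p\Big(\bigcup_C C\Big).\tag{2}$$
The last inequality uses Claim 2.2(a): the dual sets covered by an arc $a$ have total $y$-value at most $c_a$.

The next claim lets us change an admissible set inside a region without leaving the budget (2).

**Claim 2.3.** *Let $Z\subseteq U$ contain no sink as a subset. Then we can compute an admissible set $D_Z$, with all tails in $Z$, such that*

*(a) no subset of $Z$ is $D_Z$-closed;*

*(b) for every admissible $D$, deleting from $D$ the arcs with tails in $Z$ and then adding $D_Z$ gives an admissible set.*

See Appendix A.3 for the proof.

### 2.3. Choosing the roots

We first bound the price of dealing with one node separately.

**Claim 2.4.** *For each node $r$, we can compute an arc set $H_r$ that covers every fragment $X$ with $r\in X^*$. These sets satisfy $\sum_{r\in U}c(H_r)\le 2(d-1)\tau$.*

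**Proof:** Apply Section 2.2 to $\mathcal S_r$. Every closed set lies in $N(r)$, so there are no sinks. Let $H_r$ be the set $D_U$ of Claim 2.3. It covers $\mathcal S_r$ by Claim 2.2(b), and $c(H_r)\le p(N(r))$ by (2). Each node belongs to at most $d-1$ of the sets $N(r)$, and the bound follows. □

From now on, $\mathcal S$ is the family of small fragments, and $K_1,\dots,K_q$ are its sinks. For a digraph, each sink lies in $V^+$ or in $V^-$, because a nonempty intersection of a $J$-closed set with either copy is $J$-closed. Hence $q\le m$ for both graphs and digraphs.

Let $w_i=\min_{r\in K_i}c(H_r)$, and number the sinks so that $w_1\ge\dots\ge w_q$. The sinks are disjoint and have at least $d$ nodes each, so Claim 2.4 gives
$$w_1+\dots+w_q\le 2\tau.\tag{3}$$

A *partial transversal* is a set $R\subseteq K_1\cup\dots\cup K_q$ that has at most one node in each sink and no two nodes in conflict.

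**Claim 2.5.** *We can compute a partial transversal $R$ that, for every $t=1,\dots,q$, misses at most $(t-1)/3$ of the sinks $K_1,\dots,K_t$.*

**Proof:** Start with $R=\emptyset$. For $t=1,\dots,q$ in turn, apply the following moves for as long as possible. In both moves, $z$ is a node of one of the sinks $K_1,\dots,K_t$ that $R$ misses.

1. If $N(z)\cap R=\emptyset$, then add $z$ to $R$.
2. Suppose that $N(z)\cap R=\{r\}$, and that the sink of $r$ has a node $r'$ that conflicts with no node of $(R\setminus\{r\})\cup\{z\}$. Then replace $r$ by $r'$ and add $z$.

Each move increases $|R|$, and a sink that is met by $R$ stays met. It therefore suffices to prove the bound for $t$ at the end of stage $t$. Suppose that $g\ge1$ of the first $t$ sinks are missed at that time, and let $Q$ be their union. Then $|R|=t-g$ and $|Q|\ge gd$.

For a node $z$, let $\deg(z)=|N(z)\cap R|$. For $r\in R$, let $K(r)$ be its sink, and define
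$$P_r=\{z\in K(r): N(z)\cap (R\setminus\{r\})=\emptyset\},\qquad Q_r=\{z\in Q: N(z)\cap R=\{r\}\}.$$
Note that $r\in P_r$. Since move 2 does not apply, either $Q_r$ is empty or $(P_r,Q_r)$ is a biclique. By (1) and $|K(r)|\ge d$, in both cases
$$|Q_r|\le |K(r)\setminus P_r|.$$

Since move 1 does not apply, each node of $Q$ has degree at least 2, except for the nodes of the sets $Q_r$, which have degree 1. Each node of $K(r)\setminus P_r$ has degree at least 1. Consequently,
$$(t-g)(d-1)\ \ge\ \sum_{z\in U}\deg(z)\ \ge\ 2|Q|-\sum_{r\in R}|Q_r|+\sum_{r\in R}|K(r)\setminus P_r|\ \ge\ 2gd .$$
Thus $t-g>2g$, that is, $g\le (t-1)/3$. □

We call the nodes of $R$ the *active roots*. In each sink $K_i$ missed by $R$, we pick a node $r$ with $c(H_r)=w_i$ and call it a *guarded root*. Let $H$ be the union of the sets $H_r$ over the guarded roots.

**Corollary 2.6.** $c(H)\le \frac{2h}{3h+1}\,\tau$.

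**Proof:** Let $g$ be the number of missed sinks, and let $\ell$ be the sum of their weights $w_i$. By Claim 2.5, $g\le h$, and the $j$-th missed sink has index at least $3j+1$. Its weight is therefore at most each of $w_{3j-1},w_{3j},w_{3j+1}$, so $3\ell\le w_2+\dots+w_q$.

If $g=0$, then $H=\emptyset$. Otherwise, we also have $\ell/h\le \ell/g\le w_1$. Adding the two bounds and using (3) gives $(3+1/h)\,\ell\le2\tau$. □

### 2.4. Repairing the uncovered fragments

Let $Z$ be the set of all nodes other than the roots. Every sink contains a root, so Claim 2.3 applies to $Z$. Let $D_0=D_Z$. By Claim 2.2(b),
$$\text{every small fragment that is not covered by }D_0\text{ contains a root.}\tag{4}$$

We maintain an admissible set $D$, initially $D_0$. The set $H$ and the roots never change. A fragment $X$ is *open* if no arc of $D\cup H$ covers $X$ or $X^*$. Thus $X$ is open if and only if $X^*$ is open. By Claim 2.4, an open fragment contains no guarded root.

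**Repair step.** While there is an open fragment, choose a small open fragment $B$ of maximum size. Delete from $D$ the arcs with tails in $B$, and then add $D_B$.

Since $|B|<d$, the set $B$ contains no sink. Hence $D_B$ exists and $D$ stays admissible, by Claim 2.3.

The deletions may open fragments that were not open before. The next claim shows that the damage is confined to smaller fragments, and never returns to a place that has been repaired. Let $B_j$ be the fragment chosen in step $j$, and let $A_j=B_j^*$.

**Claim 2.7.** *The following statements hold for every step $t$.*

*(i) $B_t$ contains an active root, and is disjoint from $A_j\cup B_j$ for all $j<t$.*

*(ii) Let $Y$ be a fragment that crosses $B_t$. Immediately after step $t$, the set $D\cup H$ has an arc that covers $Y$ or $Y^*$ and has its tail in $Y\cup A_t$.*

*(iii) Immediately after step $t$, every small open fragment $X$ satisfies $|X|\le|B_j|$ and $X\cap B_j=\emptyset$ for all $j\le t$.*

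**Proof:** We use induction on $t$. Consider the situation just before step $t$.

If a small fragment is disjoint from $B_1,\dots,B_{t-1}$, then $D$ and $D_0$ have the same arcs with tails in it. By (4), and by (iii) for step $t-1$ when $t>1$, we obtain:

> (∗) If a small fragment is not covered by $D$ and is contained in a small open fragment, then it contains an active root.

*Proof of (i).* By (∗), $B_t$ contains an active root. Let $j<t$. By (iii) for step $t-1$, we have $B_t\cap B_j=\emptyset$ and $|B_t|\le|B_j|$.

Suppose that $B_t$ meets $A_j$. Since $|B_t|+|A_j|\le d$, these two fragments cross, and $W=B_t\cap A_j$ is a small fragment. By (i) for the earlier steps, the arcs of $D$ with tails in $A_j$ have not changed since just before step $j$, when $A_j$ was open. So $D$ covers neither $A_j$ nor $B_t$, and by Claim 2.1(b) it does not cover $W$.

By (∗), $W$ contains an active root. This root lies in $A_j=B_j^*$, so it conflicts with the active root in $B_j$. This contradicts the choice of $R$.

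*Proof of (ii).* We first show that no fragment $W\subsetneq A_t$ is open just before step $t$. If such a $W$ is open and small, then by (∗) it contains an active root, and this root conflicts with the active root in $B_t$. If it is open and not small, then $W^*$ is a small open fragment that is larger than $B_t$. Both cases are impossible.

Now let $Y$ cross $B_t$. If $Y\subseteq B_t$, then $Y$ is small, and an arc of $D_{B_t}$ covers it by Claims 2.3(a) and 2.2(b).

Otherwise, $W=Y^*\cap A_t$ is a fragment with $W^*=Y\cup B_t$, so $W\subsetneq A_t$. Just before step $t$, some arc $a\in D\cup H$ therefore has one end in $W$ and the other end in $Y\cup B_t$. The second end is not in $B_t$, because $B_t$ is open and $W\subseteq B_t^*$. Thus $a$ joins $Y^*\cap A_t$ and $Y\setminus B_t$. It has no end in $B_t$, so it survives step $t$, and it is the required arc.

*Proof of (iii).* Let $X$ be small and open immediately after step $t$. For the bound on $|X|$, it suffices to show $|X|\le |B_t|$, since $|B_t|\le|B_j|$ for $j<t$. If $X$ was open before the step, then this follows from the choice of $B_t$.

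Otherwise, a deleted arc covered some $Y\in\{X,X^*\}$, so $Y$ meets $B_t$. By (ii), $Y$ does not cross $B_t$. Claim 2.1(a) now gives $|Y|>d-|B_t|\ge d/2$. Hence $Y=X^*$, and $|X|=d-|Y|<|B_t|$.

Finally, suppose that $X$ meets $B_j$ for some $j\le t$, and take the largest such $j$. Both fragments are small, so they cross. By (ii) for step $j$, immediately after that step there was an arc covering $X$ or $X^*$ with its tail in $X\cup A_j$. The sets $B_{j+1},\dots,B_t$ avoid $X$ by the choice of $j$, and they avoid $A_j$ by (i). So this arc is still present, which contradicts the assumption that $X$ is open. □

**Claim 2.8.** *The algorithm can be implemented in polynomial time.*

See Appendix A.4 for the proof.

**Proof of Theorem 1.1:** By Claim 2.7(i), the sets $B_t$ are pairwise disjoint and each contains an active root. Hence there are at most $q$ repair steps. At termination no fragment is open, so the links underlying $D\cup H$ make $G_0$ $(k+1)$-connected.

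The set $D$ is admissible, so $c(D)\le2\tau$ by (2). Together with Corollary 2.6 and Claim 2.8, this proves the main statement.

Part 1 holds because $2h/(3h+1)<2/3$. For part 2, a graph with $k<3n/4$ has $m\le3$, and a digraph with $k<n/2$ has $m=2$. In both cases $h=0$. □

## 3. Conclusions

The setpair LP for augmenting node connectivity by one has integrality ratio at most $8/3$, for graphs and digraphs alike. The ratio is at most 2 for graphs with $k<3n/4$ and for digraphs with $k<n/2$. For graphs in this range, we obtain the guarantee that Ravi and Williamson sought, relative to the LP whose extreme points obstruct iterative rounding.

We have not proved a guarantee of 2 for all $n$ and $k$. Everything that we spend beyond $2\tau$ goes to the guarded roots. Indeed, Section 2.4 shows that a partial transversal meeting every sink yields a solution of cost at most $2\tau$, whatever the values of $n$ and $k$. We do not know whether such a transversal always exists. Claim 2.5 uses only the disjointness and sizes of the sinks, together with inequality (1). It does not use the fact that each sink is a connected union of small fragments.

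## Appendix A. Proofs of claims

### Appendix A.1. Proof of Claim 2.1

The pair $(X\cap Y,\,X^*\cup Y^*)$ is a biclique, and
$$\big(|X\cap Y|+|X^*\cup Y^*|\big)+\big(|X\cup Y|+|X^*\cap Y^*|\big)=2d .$$
By (1), the first bracket is at most $d$, so the second is at least $d$. This proves (a).

If $X$ and $Y$ cross, then $(X\cup Y,\,X^*\cap Y^*)$ is a biclique too, so both brackets equal $d$. An arc covering $X\cap Y$ has its tail in both $X$ and $Y$, and its other end in $X^*$ or $Y^*$. This proves (b). □

### Appendix A.2. Proof of Claim 2.2

(a) Let $(u,v)$ cover $X$. If $M(u,v)\subseteq X$, then $v\in X^*\subseteq M(u,v)^*$, contrary to the definition of $M(u,v)$.

(b) Let $X\in\mathcal S$. For $u\in X$ and $v\notin X^*$, we have $M(u,v)\subseteq X$. In particular, $M(u,u)\subseteq X$ for all $u\in X$, and an arc that does not cover $X$ does not leave it. The converse follows from (a).

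(c) Let $X$ be a minimal $D$-closed set with $|X|<d$. Start with the fragment $Y=M(u,u)\subseteq X$, for any $u\in X$. If $Y$ is not $D$-closed, then $M(z,v)\not\subseteq Y$ for some $z\in Y$ and some $v$ with $v=z$ or $(z,v)\in D$. Since $X$ is $D$-closed, $M(z,v)$ is a fragment contained in $X$. By Claim 2.1, $Y\cup M(z,v)$ is a larger fragment contained in $X$. Repeating this, we reach a $D$-closed fragment inside $X$, and by minimality it equals $X$. □

### Appendix A.3. Proof of Claim 2.3

Every $J$-closed set contains a sink, so no subset of $Z$ is $J$-closed. Examine the arcs of $J$ in the reverse of the order in which they were added. Delete an arc whenever no subset of $Z$ is closed for the arcs that would remain. Let $D_Z$ be the set of retained arcs. Then (a) holds.

Each $a\in D_Z$ has a *witness* $X_a\subseteq Z$ that prevented its deletion. The arc $a$ leaves $X_a$, so its tail is in $Z$. The set $X_a$ is closed for the other arcs of $D_Z$, and for all arcs added to $J$ before $a$.

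Let $C$ be a dual set that is left by $a\in D_Z$. We show that $C\subseteq X_a$. Let $J'$ consist of the arcs added before $C$ was chosen. Then $C$ is a minimal $J'$-closed set. Hence $a\notin J'$, and so $X_a$ is $J'$-closed too. The set $C\cap X_a$ contains the tail of $a$, so it is $J'$-closed. By minimality, $C\subseteq X_a$.

Suppose that two distinct arcs $a,b\in D_Z$ leave the same dual set $C$. By (a), some arc of $D_Z$ leaves $X_a\cup X_b$. That arc leaves $X_a$ or $X_b$, so it is $a$ or $b$, say $a$. The tail of $a$ lies in $C\subseteq X_b$. Since $a$ leaves $X_a\cup X_b$, it also leaves $X_b$, a contradiction. Hence $D_Z$ is admissible.

Finally, every dual set left by an arc of $D_Z$ is contained in $Z$, so it is not left by any arc with its tail outside $Z$. This proves (b). □

### Appendix A.4. Proof of Claim 2.8

For a nonempty set $S\subseteq U$ and a node $w$, let $X(S,w)$ be the smallest fragment $X$ with $S\subseteq X$ and $w\in X^*$, if there is any such fragment. It is unique by Claim 2.1(b). One maximum-flow computation finds it or shows that it does not exist: take the minimum node cut closest to $S$ that separates $S$ from $w$, with $S\cup\{w\}$ undeletable, and check whether it has size $k$. For digraphs, $S$ must lie in one copy of $V$ and $w$ in the other, and we reverse the edges when $S\subseteq V^-$.

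*The sets $M(u,v)$.* A fragment $X$ has $v\notin X^*$ if and only if it contains a node $z\notin N(v)$. Hence $M(u,v)$ is the smallest member of $\mathcal S$ among the sets $X(\{u,z\},w)$ with $z\notin N(v)$, and it is $\{\infty\}$ if there is no such member. Here $w=r$ for $\mathcal S_r$, and $w$ ranges over $U$ for the family of small fragments.

*Closed sets.* Form a digraph on $U\cup\{\infty\}$ with edges from $u$ to all of $M(u,v)$, whenever $v=u$ or $(u,v)\in D$. The minimal $D$-closed sets are its strong components with no outgoing edge, other than $\{\infty\}$. This implements the dual growth, which has at most $2|F|$ iterations, and the deletions in Claim 2.3. The local search of Claim 2.5 makes at most $q$ moves, each found by enumeration.

*The choice of $B_t$.* The open fragments are the fragments of $G_0$ with the links of $D\cup H$ added, for the same value of $d$. The proof of Claim 2.7(ii) shows that if $B$ is a largest small open fragment, then $B^*$ is a minimal open fragment. So $B^*=X(\{u\},w)$ in the augmented graph, for any $u\in B^*$ and $w\in B$. We compute these sets $X$ for all pairs $u,w$, and choose a largest small set among the sets $X^*$. □
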